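# On the Convergence Sets of the Method of Successive Over-Relaxation

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let a real system of $n$ linear equations $Ax=b$ be scaled so that

$$A=I+L+U,\tag{1.1}$$

with $L$ strictly lower and $U$ strictly upper triangular. Denote by $\Omega(A)$ the set of real $\omega$ for which successive over-relaxation (SOR) converges, that is, for which its iteration matrix has spectral radius less than one. This is an open subset of $(0,2)$.

For a symmetric positive definite matrix it is the whole of $(0,2)$, by the theorem of Ostrowski [11]. Broyden [1] found two conditions which do not require symmetry. Writing $S>0$ when $S$ is symmetric positive definite, they are

$$A+A^T>0\tag{1.2}$$

and the condition of lower triangular dominance,

$$(I+L)^T(I+L)-U^TU>0.\tag{1.3}$$

The first implies that $\Omega(A)$ contains every sufficiently small positive number, and the second that it contains $1$.

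Further criteria are given in [10] and [13], and the exact set has been determined for certain $p$-cyclic matrices [7]. The number of intervals in $\Omega(A)$ is $O(n^2)$, as follows from the bound $n^2$ of Hershkowitz and Schneider [8] for the changes of inertia along a line of matrices. Related counts in control theory are surveyed in [6]. These bounds do not say which sets the triangular structure of SOR permits, and no earlier answer to that question is known to the author.

It is shown here that neither of Broyden's conclusions can be strengthened. Let $W$ be any union of $k\ge1$ disjoint non-empty open intervals in $(0,2)$; neighbouring intervals may share an end-point.

* A matrix with $\Omega(A)=W$ has order at least $2\sqrt{k-1}$ (Theorem 1).
* Such a matrix exists with order $\lceil2\sqrt k\rceil+2$ (Theorem 2).
* If $1\in W$, one of the same order satisfies (1.3) (Theorem 3).
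* If $W$ contains all small positive numbers, one of order $2\lceil2\sqrt{k-1}\rceil+6$ satisfies (1.2) (Theorem 4).

The greatest number of intervals in order $n$ is therefore $n^2/4+O(n)$. This remains true for matrices arbitrarily near $I$, which satisfy both conditions (Theorem 5).

**2. The SOR Method.** It will be useful to allow a matrix $M=D+L+U$ with any positive diagonal $D$. Scaling its rows and columns by positive numbers changes the iteration matrix only by a similarity. For $\omega\ne0$ put

$$\tau=2/\omega-1,\qquad N=\tau D+L-U,\qquad p(s,\tau)=\det(N+sM)=\sum_{j=0}^np_j(\tau)s^j.\tag{2.1}$$

Then $\deg p_j\le n-j$, and the iteration matrix is

$$I-\omega(D+\omega L)^{-1}M=(N+M)^{-1}(N-M).$$

Since $N\pm M$ are triangular,

$$p(\pm1,\tau)=(\tau\pm1)^n\det D.\tag{2.2}$$

This gives Kahan's value $(1-\omega)^n$ for the determinant of the iteration matrix, so only $\tau>0$ need be considered. If $M$ is singular, $\Omega(M)$ is empty. Otherwise the eigenvalues of the iteration matrix are $(s+1)/(s-1)$, where $s$ runs through the roots of $p$. Hence SOR converges exactly when $p(\cdot,\tau)$ is *stable*, meaning that all its roots have negative real parts.

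Let $H=(p_{2i-j})_{0\le i,j<n}$, where $p_l=0$ unless $0\le l\le n$, and let $h=\det H$. Hurwitz's criterion ([5], Ch. XV) states that a real polynomial with $p_n>0$ is stable if and only if all trailing principal minors of $H$ are positive. Moreover, if $r$ roots, counted with multiplicity, lie on the imaginary axis, then

$$\operatorname{rank}H\le n-\lceil r/2\rceil.\tag{2.3}$$

Indeed, $H$ represents the map taking a polynomial $q$ of degree less than $n$ to the even part of $pq$. The factor of $p$ formed from those $r$ roots is even or odd, so it divides every polynomial in the range.

The usual determinant count can now be sharpened to give the correct leading constant.

THEOREM 1. *If $A$ is real and of order $n$, then $\Omega(A)$ consists of at most $\lfloor n^2/4\rfloor+1$ intervals.*

*Proof.* Suppose that $\tau_1<\dots<\tau_k$ correspond to points in $k\ge2$ different components. Form $H$ and $h(\alpha,\beta)$ for the monic polynomial

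$$\det\big[sI+A^{-1}\{\alpha I+\beta(L-U)\}\big].$$

The coefficient of $s^j$ is homogeneous of degree $n-j$ in $\alpha,\beta$, so $h$ is homogeneous of degree $n(n+1)/2$. Now $h(\tau,1)$ is positive at each $\tau_i$, and by (2.3) it vanishes somewhere between $\tau_i$ and $\tau_{i+1}$. Counting multiplicities, it has at least $2(k-1)$ zeros in $(\tau_1,\tau_k)$.

Let $(\alpha,\beta)$ traverse the segment from $(\tau_k,1)$ to $(-\tau_1,-1)$. The ratio $\alpha:\beta$ then covers the rest of the projective line once. All $n$ roots begin in the left half-plane and end in the right. Where $r$ of them are on the imaginary axis, (2.3) shows that $h$ vanishes to order at least $r/2$. The segment thus contains at least $n/2$ further zeros, and

$$2(k-1)+n/2\le n(n+1)/2.$$

Hence $k-1\le n^2/4$. ∎

**3. Graded Families.** The examples will have coefficients $p_j$ of very different sizes, so that stability depends essentially on their signs. Fix integers

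$$0=a_1\le a_2\le\dots\le a_n,\qquad a_l<a_{l+2},\tag{3.1}$$

and put $w_0=0$, $w_j=a_1+\dots+a_j$.

LEMMA 1. *If $p_j=\epsilon^{w_j}r_j$, the minor of $H$ with rows and columns $l,\dots,n-1$ equals*

$$\epsilon^{w_l+\dots+w_{n-1}}(r_l\cdots r_{n-1}+\epsilon R_l),$$

*where $R_l$ is a polynomial in $\epsilon,r_0,\dots,r_n$. Suppose also that $r_j\to q_j$ as $\epsilon\to0+$, with $q_n>0$. For small $\epsilon>0$, the polynomial $\sum p_js^j$ is then stable if all $q_j>0$, and has a root with positive real part if some $q_j<0$.*

*Proof.* Every non-zero term of the minor, other than the diagonal one, contains a product $p_{2i-j'}p_{2i'-j}$ with $i<i'$ and $j<j'$. Replace it by $p_{2i-j}p_{2i'-j'}$. The new subscripts lie between the old ones. The exponent of $\epsilon$ strictly decreases, since (3.1) gives

$$w_{2i-j}-w_{2i-j'}<w_{2i'-j}-w_{2i'-j'}.$$

Thus the diagonal term alone has the least exponent. Stability follows from Hurwitz's criterion. The last assertion holds because a real monic polynomial with no root in the open right half-plane has no negative coefficient. ∎

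Let $\mathbf 1$ be the vector of ones, $J=\mathbf 1\mathbf 1^T$, and $Z=(\operatorname{sign}(i-j))$. For $M=J$ we have $N=\tau I+Z$. As $J$ has rank one, (2.2) gives $p=q_0+q_1s$, where

$$q_0=\tfrac12[(\tau+1)^n+(\tau-1)^n],\qquad q_1=\tfrac12[(\tau+1)^n-(\tau-1)^n].\tag{3.2}$$

The *compression* of a matrix to a subspace means its restriction followed by orthogonal projection. If $\hat Z$ is the compression of $Z$ to $\mathbf 1^\perp$, then $q_1=n\det(\tau I+\hat Z)$. By (3.2), the eigenvalues of $\hat Z$ are distinct.

The next lemma allows the end-points of the intervals to be placed exactly.

LEMMA 2. *Let $M(\xi,\epsilon)$ depend smoothly on a real vector $\xi$ and on $\epsilon$, with $M(0,0)=J$. Suppose that $p_j=\epsilon^{w_j}r_j(\tau;\xi,\epsilon)$, where the coefficients of $r_j$ are smooth. Put $q_j=r_j(\cdot;0,0)$, and let $z_j$ be the monic factor of $q_j$ comprising all its zeros in $[0,\infty)$. Assume the following.*

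*(a) The constant $q_n$ is positive. For $j\ge2$, $q_j$ has degree $n-j$; it has a simple zero at $0$ if $n-j$ is odd, and $q_j(0)\ne0$ otherwise. No two of the $q_j$ have a common positive zero.*

*(b) The map $\xi\mapsto\big(r_j(\cdot;\xi,0)\bmod z_j\big)_{j\ge2}$ has a surjective derivative at $0$.*

*Then there is a function $\xi(\epsilon)=O(\epsilon)$ such that, for all small $\epsilon>0$, SOR converges for $M(\xi(\epsilon),\epsilon)$ precisely on*

$$\{\tau>0:\ q_j(\tau)>0\text{ for all }j\ge2\}.$$

*Proof.* The polynomials $q_0,q_1$ are those of (3.2). They are positive for $\tau>0$, and their degrees and behaviour at $0$ also follow the rule in (a). By Lemma 1, division of $h$ by a power of $\epsilon$ leaves

$$\tilde h=r_0\cdots r_{n-1}+\epsilon R_0,$$

which has smooth coefficients and degree at most $n(n+1)/2$ in $\tau$. At $(\xi,\epsilon)=(0,0)$ it is $h_0=q_0\cdots q_{n-1}$, which has exactly that degree.

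Impose two sets of equations:

(i) $r_j(0;\xi,\epsilon)=0$ whenever $j\ge2$ and $n-j$ is odd;

(ii) $\tilde h\equiv0\pmod{(\tau-t)^\mu}$ for each positive zero $t$ of $h_0$, of multiplicity $\mu$.

They hold at $(0,0)$. Each $t$ belongs to just one $q_j$, and differentiation with respect to $\xi$ at $(0,0)$ gives

$$\partial\tilde h\equiv(\partial r_j)\prod_{l<n,\ l\ne j}q_l\pmod{(\tau-t)^\mu}.$$

The product is invertible to this modulus. Hence (b) and the Chinese remainder theorem show that the equations have a Jacobian of full row rank in $\xi$. The implicit function theorem provides a solution $\xi(\epsilon)=O(\epsilon)$.

By (2.2), the sum of the $p_j(0)$ with $n-j$ odd is zero. Equations (i) annul all these terms but one, so that one vanishes too. It follows that $\lceil n/2\rceil$ columns of $H$ vanish at $\tau=0$, and that $\tau^{\lceil n/2\rceil}$ divides $\tilde h$. This is the exact power of $\tau$ in $h_0$.

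Thus $\tilde h$ is divisible by $z_0\cdots z_{n-1}$. As $\epsilon\to0$ the quotient tends, without loss of degree, to a polynomial having no zero in $[0,\infty)$. For small $\epsilon>0$, therefore, $h$ and $h_0$ have the same positive zeros.

At these zeros $p$ is not stable. They divide $(0,\infty)$ into finitely many intervals, within which no root of $p$ meets the imaginary axis, by (2.3). Apply Lemma 1 at one point of each interval to obtain the result. ∎

**4. General Matrices.** In terms of $\tau$, the set $W$ of Section 1 becomes

$$V=\bigcup_{i=1}^k(\alpha_i,\beta_i),\qquad0\le\alpha_1<\beta_1\le\alpha_2<\dots<\beta_k\le\infty.$$

Define

$$g_i=(\tau-\beta_i)(\tau-\alpha_{i+1})\quad(i<k),\qquad g_k=(\tau-\alpha_1)(\beta_k-\tau).\tag{4.1}$$

In $g_k$, replace the first factor by $\tau+1$ if $\alpha_1=0$, and the second by $\tau+1$ if $\beta_k=\infty$. No $g_i$ vanishes at $0$. The sets $\{\tau>0:g_i(\tau)\le0\}$ are disjoint, and their union is $(0,\infty)\setminus V$.

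Let $n=\lceil2\sqrt k\rceil+2$. Since

$$\sum_{d=0}^{n-2}\lfloor d/2\rfloor=\lfloor(n-2)^2/4\rfloor\ge k,$$

the $g_i$ may be distributed among the indices $d=0,\dots,n-2$ so that $d$ receives at most $\lfloor d/2\rfloor$ of them. Let $f_d$ be the product of those received, multiplied by $\tau$ if $d$ is odd, and by the power of $\tau+1$ which makes its degree $d$. Then

$$V=\{\tau>0:\ f_d(\tau)>0\text{ for }0\le d\le n-2\},\tag{4.2}$$

and condition (a) of Lemma 2 holds whenever each $q_{n-d}$ is a positive multiple of $f_d$.

These polynomials are turned into minors by a known construction [9], [12]. Call a matrix *unit Hessenberg* if it has ones on its first subdiagonal and zeros below it. Write $T_d$ for the leading block of order $d$ in $T$.

LEMMA 3. *Given real monic polynomials $\phi_d$ of degrees $d=1,\dots,m$, there is a real unit Hessenberg matrix $T$, depending smoothly on their coefficients, with $\det(\tau I+T_d)=\phi_d$.*

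*Proof.* With $\phi_0=1$, expansion by the last column gives the requirement

$$\phi_d=\tau\phi_{d-1}+\sum_{i=1}^d(-1)^{d-i}t_{id}\phi_{i-1}.$$

This determines column $d$, because $\phi_0,\dots,\phi_{d-1}$ form a basis for the polynomials of degree less than $d$. ∎

If a matrix $K$ has a cyclic vector $v$ and the same characteristic polynomial as $T$, then $K=XTX^{-1}$, where

$$X=(v,Kv,\dots,K^{m-1}v)(e_1,Te_1,\dots,T^{m-1}e_1)^{-1}.\tag{4.3}$$

We shall also use the expansion

$$\det\big(C+s\operatorname{diag}(b_i)\big)=\sum_{\mathcal I}s^{|\mathcal I|}\Big(\prod_{i\in\mathcal I}b_i\Big)\det C(\mathcal I),\tag{4.4}$$

where $C(\mathcal I)$ is $C$ with the rows and columns in $\mathcal I$ deleted.

THEOREM 2. *Every union $W$ of $k\ge1$ disjoint open intervals in $(0,2)$ equals $\Omega(A)$ for some real matrix (1.1) of order $\lceil2\sqrt k\rceil+2$.*

*Proof.* Let $\xi$ list increments to all the non-leading coefficients of $f_1,\dots,f_{n-2}$, and write $f_d^\xi$ for the altered polynomials. Put $f_0^\xi=1$ and $f_{n-1}^\xi=q_1/n$. Let $\kappa_d=\pm1$ be the leading coefficient of $f_d^\xi$, and apply Lemma 3 to $\kappa_df_d^\xi$.

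Having distinct eigenvalues, $\hat Z$ has a real cyclic vector. By (4.3) there is a basis of $\mathbf 1^\perp$, smooth in $\xi$, in which $\hat Z$ is represented by $T$. Append $\mathbf 1$ to it, and let $M(\xi,\epsilon)$ be the matrix represented in the resulting basis by

$$\operatorname{diag}(b_1,\dots,b_{n-1},n),\qquad b_d=\kappa_{d-1}\kappa_d\,\epsilon^{n-d}.$$

At $\epsilon=0$ we have $M=J$, and the leading block of order $n-1$ of $N$ in this basis is $\tau I+T$. Equation (4.4) shows that the family has the form required in Lemma 2, with $a_l=l-1$ and

$$r_{n-d}(\tau;\xi,0)=n\kappa_d\det(\tau I+T_d)=nf_d^\xi(\tau).$$

Condition (a) therefore holds. So does (b), since $f_d^\xi-f_d$ is an arbitrary polynomial of degree less than $d$. Lemma 2 and (4.2) give a matrix near $J$ with convergence set $W$. Dividing each row by its diagonal element gives $A$. ∎

**5. Lower-Triangularly Dominant Matrices.** Put $G=U(I+L)^{-1}$. Condition (1.3) says that $\|G\|_2<1$. The construction will now be arranged to make $G$ triangular.

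THEOREM 3. *If $1\in W$, the matrix in Theorem 2 may be chosen to satisfy (1.3).*

*Proof.* The map $(L,U)\mapsto G$ takes its values among the matrices with zero last row. It is a local diffeomorphism onto these at $A=J$. Indeed, both spaces have dimension $n(n-1)$, and a variation with $\dot G=0$ satisfies $\dot U=UY$, where $Y=(I+L)^{-1}\dot L$ is strictly lower triangular. If the last non-zero element in column $j$ of $Y$ were $y_{ij}$, then $(UY)_{i-1,j}=y_{ij}\ne0$ with $i-1\ge j$, which is impossible. Hence $\dot L=\dot U=0$.

At $A=J$, the matrix $(I+L)^{-1}$ has ones on the diagonal, $-1$ on the subdiagonal and zeros elsewhere, so $I+G=\mathbf 1e_n^T$. Each small matrix $E$ of order $n-1$ therefore determines, smoothly, a matrix (1.1) near $J$ with

$$A(I+L)^{-1}=I+G=\begin{bmatrix}E&\mathbf 1\\0&1\end{bmatrix}.\tag{5.1}$$

Now

$$N+sA=(\tau-1)I+2(I+L)+(s-1)A.$$

Multiply on the right by $(I+L)^{-1}$ and subtract the last row from each of the others. This gives $p=\det(C+s\operatorname{diag}(E,1))$, where $C$ is affine in $\tau$ and smooth in $E$. At $E=0$ the leading block of order $n-1$ in $C$ is

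$$(1+\tau)I+(1-\tau)K,\qquad K=\sum_{i=1}^{n-2}e_{i+1}e_i^T-\mathbf 1e_{n-1}^T.$$

The matrix $K$ is unit Hessenberg.

Since $\omega=1$ corresponds to $\tau=1$, all the $f_d(1)$ are positive. Rescale so that $f_d(1)=2^d$, and let

$$f_d^\xi=f_d+(\tau-1)\xi_d(\tau),\qquad\deg\xi_d<d,$$

where $\xi$ lists the coefficients of the $\xi_d$. Expansion in the basis $(1+\tau)^i(1-\tau)^{d-i}$ shows that $f_d^\xi=(1-\tau)^d\phi_d\big((1+\tau)/(1-\tau)\big)$, with $\phi_d$ monic of degree $d$. Lemma 3 thus supplies a matrix $T$, having the characteristic polynomial of $K$, for which

$$\det[(1+\tau)I+(1-\tau)T_d]=f_d^\xi\qquad(d\le n-2).$$

With $v=e_1$ in (4.3) we have $K=XTX^{-1}$, and $X$ is upper triangular. Take

$$E=X\operatorname{diag}(\epsilon^{n-1},\dots,\epsilon)X^{-1}.$$

By (4.4), with $a_l=l-1$, we obtain $r_{n-d}(\tau;\xi,0)=f_d^\xi$. Condition (a) holds as before. Condition (b) holds because $\tau-1$ is invertible modulo $z_{n-d}$. Lemma 2 gives $\Omega(A)=W$.

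Finally, (5.1) shows that $G$ is upper triangular, with diagonal elements $\epsilon^{n-1}-1,\dots,\epsilon-1,0$. Replace $A$ by $\Delta A\Delta^{-1}$, where $\Delta=\operatorname{diag}(t,t^2,\dots,t^n)$. This preserves $\Omega(A)$ and replaces $G$ by $\Delta G\Delta^{-1}$, which tends to the diagonal of $G$ as $t\to\infty$. Its norm is eventually less than one. ∎

**6. Matrices with Positive Definite Symmetric Component.** To secure (1.2), the matrix $J$ will be perturbed in mutually orthogonal planes, each perturbation having a positive definite symmetric part on its plane. Write $\operatorname{adj}$ for the adjugate.

LEMMA 4. *Let $Y$ be a real anti-symmetric matrix of order $2d+1\ge3$ with distinct eigenvalues, and let $e$ be a unit null vector of $Y$. Let $\pi$ be a monic polynomial of even degree at most $d-1$, all of whose zeros are positive. Put $R=\operatorname{adj}(\tau I+Y)$. There exist $\delta>0$, a vector $y\ne0$, and an affine family $x(c)$, $c\in\mathbb R^d$, with $x(c)^Ty=0$ and $x(c)^Te=1$, for which*

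$$\phi_c(\tau)=\delta(x^TRx+y^TRy)+y^TRx-x^TRy\tag{6.1}$$

*has the following properties at some $c=c^*$.*

*(i) $\phi_c$ has degree $2d$, and is the product of $\pi$ and a polynomial positive on $[0,\infty)$.*

*(ii) The map $c\mapsto\phi_c\bmod\pi$ has a surjective derivative.*

*(iii) The compression of $Y$ to $\{x,y\}^\perp$ has distinct eigenvalues.*

*Proof.* Complete $e$ to an orthonormal basis by vectors $u_l,v_l$ with $Yu_l=\theta_lv_l$ and $Yv_l=-\theta_lu_l$, the $\theta_l$ being positive and distinct. Put

$$y=\sum u_l,\quad x=e+\sum c_lv_l,\quad\chi=\prod(\tau^2+\theta_l^2),\quad\chi_l=\chi/(\tau^2+\theta_l^2).$$

Direct calculation gives $\phi_c=\delta\sigma_c+\tau\psi_c$, where

$$\sigma_c=\chi+\tau^2\sum(1+c_l^2)\chi_l,\qquad\psi_c=2\sum c_l\theta_l\chi_l.$$

Here $\sigma_c$ has degree $2d$ and is positive for real $\tau$. The map $c\mapsto\psi_c$ is an isomorphism onto the even polynomials of degree at most $2d-2$.

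At $c=0$ the compression in (iii) has characteristic polynomial $\chi'/(2d)$. Its zeros are simple, by Rolle's theorem applied on the imaginary axis. Hence (iii) holds for all small $c$. Choose $c^0$ in this open range with

$$\psi_{c^0}=\eta\,\pi(\tau)\pi(-\tau)(1+\tau^2)^{d-1-\deg\pi},$$

where $\eta>0$ is small.

The linear map $c\mapsto\tau\psi_c\bmod\pi$ vanishes at $c^0$. It is surjective, by Hermite interpolation in the variable $\tau^2$. The implicit function theorem gives $c^*=c^0+O(\delta)$ with $\pi\mid\phi_{c^*}$, and (ii) and (iii) hold there for small $\delta$.

The polynomial $\psi_{c^0}$ has degree exactly $2d-2$, and its first and last coefficients are positive. There is therefore a compact interval in $(0,\infty)$, containing the zeros of $\pi$, such that $\psi_c>0$ on the rest of $[0,\infty)$ for every $c$ near $c^0$. Outside that interval both $\phi_{c^*}$ and $\pi$ are positive. On the interval, $\phi_{c^*}/\pi$ tends uniformly, as $\delta\to0$, to the positive function $\tau\psi_{c^0}/\pi$. This proves (i). ∎

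For $n\times j$ matrices $X,Y$ define

$$[X,Y]=(-1)^j\det\begin{bmatrix}N&X\\Y^T&0\end{bmatrix}.$$

For non-singular $N$ this is $\det N\det(Y^TN^{-1}X)$. Expansion in principal minors, followed by continuity, gives

$$\det(N+sXY^T)=\sum_{\mathcal I}s^{|\mathcal I|}[X_{\mathcal I},Y_{\mathcal I}],\tag{6.2}$$

where $\mathcal I$ selects columns. Suppose that $F$ has independent columns, that $N'$ is the compression of $N$ to their orthogonal complement, and that $x,y$ lie in this complement. Use of an adapted orthonormal basis gives

$$[F,F]=\det(F^TF)\det N',\qquad[(F,x),(F,y)]=\det(F^TF)\,y^T\operatorname{adj}(N')x.\tag{6.3}$$

THEOREM 4. *Let $W$ be a union of $k$ disjoint open intervals in $(0,2)$ which contains all sufficiently small positive numbers. Then $W=\Omega(A)$ for a real matrix (1.1) of order $2\lceil2\sqrt{k-1}\rceil+6$ with $A+A^T>0$.*

*Proof.* Here $\beta_k=\infty$. The matrix

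$$\begin{bmatrix}1&-\alpha_1\\\alpha_1&1\end{bmatrix}$$

satisfies (1.2) and has $p=(1+\alpha_1^2)s^2+2\tau s+\tau^2-\alpha_1^2$, which is stable exactly for $\tau>\alpha_1$. The convergence set of a direct sum is the intersection of those of its summands. It therefore suffices to treat $\alpha_1=0$ in order

$$n=2m+2,\qquad m=\lceil2\sqrt{k-1}\rceil+1.$$

Distribute $g_1,\dots,g_{k-1}$ among the indices $d=1,\dots,m$, giving at most $\lfloor(d-1)/2\rfloor$ to $d$. This is possible since $\lfloor(m-1)^2/4\rfloor\ge k-1$. Let $\pi_d$ be the product of those given to $d$.

Begin with $\mathcal V_m=\mathbf 1^\perp$. For $d=m,\dots,1$, apply Lemma 4 to $\pi_d$ and the compression $Z_d$ of $Z$ to $\mathcal V_d$. Call the results $\delta_d,x_d,y_d,\phi_d$, with parameter $c^{(d)}$. At the value of this parameter supplied by the lemma, put $\mathcal V_{d-1}=\mathcal V_d\cap\{x_d,y_d\}^\perp$. Let $x_0$ be a unit vector spanning $\mathcal V_0$.

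The subspaces are now held fixed, and the $c^{(d)}$ are allowed to vary. Let $\xi$ consist of their increments and of further variables $\zeta_1,\dots,\zeta_m$. Put $\tilde y_d=y_d+\zeta_dx_{d-1}$ and

$$M=J+\sum_{d=1}^m\epsilon^{m+1-d}\big[x_d(\delta_dx_d+\tilde y_d)^T+y_d(\delta_d\tilde y_d-x_d)^T\big]+\epsilon^{m+1}x_0x_0^T.\tag{6.4}$$

By (6.2), this family has the form required in Lemma 2, with

$$(a_l)=(0,1,1,2,2,\dots,m,m,m+1).$$

Let $X_d=(\mathbf 1,x_m,y_m,\dots,x_{d+1},y_{d+1})$, and let $\tilde X_d$ be the same matrix with $\tilde y_i$ for $y_i$. Put $\gamma_d=\prod_{i>d}(1+\delta_i^2)$. The terms of least order in (6.2) give, at $\epsilon=0$,

$$r_{n-2d-1}=\gamma_d[X_d,\tilde X_d]\qquad(0\le d\le m),\tag{6.5}$$

and, for $1\le d\le m$,

$$r_{n-2d}=\gamma_d\big\{[(X_d,x_d),(\tilde X_d,\delta_dx_d+\tilde y_d)]+[(X_d,y_d),(\tilde X_d,\delta_d\tilde y_d-x_d)]\big\}.\tag{6.6}$$

Also $r_n=\gamma_0[(X_0,x_0),(\tilde X_0,x_0)]$. In all these brackets $N=\tau I+Z$.

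At $\xi=0$, equations (6.3) show that $q_{n-2d-1}$ and $q_{n-2d}$ are positive multiples of $\det(\tau I+Z_d)$ and $\phi_d$ respectively, and that $q_n>0$. Thus (a) holds, with $z_{n-2d-1}=\tau$ and $z_{n-2d}=\pi_d$. The set of positive $\tau$ on which all $q_j$ are positive is $V$.

To verify (b), consider first the numbers $r_{n-2d+1}(0;\xi,0)$ for $d=1,\dots,m$. If all $\zeta_i=0$, they vanish for every choice of the $c^{(i)}$, since they are multiples of anti-symmetric determinants of odd order. Their derivatives with respect to the $c^{(i)}$ are therefore zero.

The $d$th number involves only those $\zeta_i$ with $i\ge d$. By (6.5) and (6.3), its derivative with respect to $\zeta_d$ at $\xi=0$ is a positive multiple of

$$x_{d-1}^T\operatorname{adj}(Z')y_d,\tag{6.7}$$

where $Z'$ is the compression of $Z$ to $\mathcal V_d\cap x_d^\perp$.

Now $\operatorname{adj}Z_d$ is a positive multiple of $ee^T$, where $e$ is the null vector used in Lemma 4. Since $x_d^Te=1$, we have $\|x_d\|^2\det Z'=x_d^T(\operatorname{adj}Z_d)x_d>0$. Let $e'$ be the unit null vector of $Z_{d-1}$ with $x_{d-1}^Te'=1$. The vector $Z'e'$ is non-zero and orthogonal to $\mathcal V_{d-1}$, so it is a multiple of $y_d$. Hence $\operatorname{adj}(Z')y_d$ is a non-zero multiple of $e'$, and (6.7) does not vanish. These $m$ numbers thus have a non-singular triangular Jacobian in $\zeta$.

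Consider next the remainders $r_{n-2d}\bmod\pi_d$ with $\zeta=0$. The $d$th involves only those $c^{(i)}$ with $i\ge d$. When $c^{(d)}$ alone varies, $r_{n-2d}$ is a fixed positive multiple of (6.1), and the derivative is surjective by Lemma 4(ii). The whole Jacobian is therefore block triangular with surjective diagonal blocks. This proves (b), and Lemma 2 gives $\Omega(M)=W$ with $\xi=O(\epsilon)$.

It remains to establish definiteness. In $v^TMv$ the $d$th bracket of (6.4) contributes

$$\epsilon^{m+1-d}\big\{\delta_d[(x_d^Tv)^2+(y_d^Tv)^2]+\zeta_d(x_{d-1}^Tv)(x_d^Tv+\delta_dy_d^Tv)\big\}.$$

Use as coordinates $\mathbf 1^Tv$, the numbers $\epsilon^{(m+1-d)/2}x_d^Tv$ for $d\ge0$, and the numbers $\epsilon^{(m+1-d)/2}y_d^Tv$ for $d\ge1$. The form becomes a fixed positive diagonal form together with cross terms whose coefficients are $O(|\zeta_d|\epsilon^{-1/2})=O(\epsilon^{1/2})$. So $M+M^T>0$ for small $\epsilon>0$, and $D^{-1/2}MD^{-1/2}$ has the required properties. ∎

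**7. Matrices with Symmetric Component Near the Unit Matrix.** The preceding examples were obtained from the singular matrix $J$. If only the number of intervals is to be large, nearness to singularity is unnecessary.

THEOREM 5. *Let $n\ge3$, $0<\omega_0<2$ and $\delta>0$, and put $A_0=I+(2/\omega_0-1)Z$. There is a real matrix (1.1) of order $n$, with $\|A-A_0\|_2<\delta$, such that at least $\lfloor(n-2)^2/4\rfloor+1$ components of $\Omega(A)$ meet $(\omega_0-\delta,\omega_0+\delta)$.*

*Proof.* Let $\nu=\lfloor(n-2)^2/4\rfloor$. Choose $\nu$ disjoint compact intervals of positive length in $(0,\infty)$. Distribute the monic quadratics vanishing at their end-points to form monic polynomials $f_d$, $d\le n-2$, as in Section 4. Let $T$, of order $n-2$, be given by Lemma 3, and put $B=\operatorname{diag}(\epsilon^{n-3},\dots,\epsilon,1)$.

By (4.4) and Lemma 1, we may fix a small $\epsilon>0$ and points $t_0<\dots<t_{2\nu}$ with the following property. The polynomial

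$$\det(t_iI+T+\sigma B)$$

in $\sigma$ is stable for even $i$, and has a root with positive real part for odd $i$. A family of polynomials behaving in this way at the $t_i$ will be said to *alternate*.

One observation will be used twice. Let $u,v$ be real polynomials with positive leading coefficients and $\deg v=\deg u+1$. As $\rho\to+\infty$, all roots of $v+\rho u$ but one tend to those of $u$. The remaining root tends to $-\infty$, as the sum of the roots shows. The same is true if $u,v$ vary with $\rho$ and converge without loss of degree.

Put $\tau_0=2/\omega_0-1$. The compression $\hat A_0=I+\tau_0\hat Z$ has distinct eigenvalues, and both $\det\hat A_0$ and $\det A_0$ are positive. The diagonal elements of $B$ are distinct. By Lagrange interpolation, the real last row of

$$\begin{bmatrix}B&\mathbf 1\\w^T&a\end{bmatrix}$$

may therefore be chosen to give it the characteristic polynomial of $\hat A_0$ (compare [3]). It then represents $\hat A_0$ in some real basis of $\mathbf 1^\perp$. Let $F$ be represented in that basis by $\operatorname{diag}(T,\rho)$. The polynomial

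$$\det(tI+F+\sigma\hat A_0)\tag{7.1}$$

is affine in $\rho$, and the coefficient of $\rho$ is $\det(tI+T+\sigma B)$. By the observation, $\rho$ may be fixed so that (7.1) alternates.

Extend $F$ to a matrix $\tilde F$ of order $n$ whose compression to $\mathbf 1^\perp$ is $F$. Adding a matrix of the form $\mathbf 1z^T$ does not alter the compression, so the diagonal of $\tilde F$ may be made zero. Define $A=I+L+U$ by

$$L-U=\tau_0(J-I)+\eta\tilde F.$$

Then $A\to A_0$ as $\eta\to0+$. If $\hat A$ is the compression of $A$ to $\mathbf 1^\perp$,

$$\eta^{-n}p(\eta\sigma,\tau_0+\eta t)=\det(tI+\tilde F+\sigma A)+\frac{n\tau_0}{\eta}\det(tI+F+\sigma\hat A).$$

By the observation again, this alternates for small $\eta>0$. Hence SOR converges at $\tau_0+\eta t_i$ for even $i$ and diverges there for odd $i$. All these points tend to $\tau_0$, and the theorem follows. ∎

COROLLARY. *Let $n\ge3$. In any neighbourhood of $I$, the greatest number of components of $\Omega(A)$, for real matrices (1.1) satisfying both (1.2) and (1.3), lies between $\lfloor(n-2)^2/4\rfloor+1$ and $\lfloor n^2/4\rfloor+1$.*

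*Proof.* Both conditions hold near $I$. Apply Theorem 1, and Theorem 5 with $\omega_0$ near $2$ and $\delta$ small. ∎

**8. Conclusions.** Together with [1], Theorems 1, 3 and 4 describe completely the convergence sets of each of Broyden's two types of matrix, when the order is unrestricted. Under (1.2) they are exactly the finite unions of open intervals in $(0,2)$ containing all small positive numbers. Under (1.3) they are exactly those containing $1$. For every admissible set, the order in Theorems 2 and 3 exceeds the least possible by at most three. The order in Theorem 4 is at most twice the least possible, plus six.

There is also a lower bound for the method of proof in [1]. For $\omega>0$, condition (2.8) of that paper requires a matrix $S>0$ with

$$A^TS(I+\omega L)+(I+\omega L^T)SA-\omega A^TSA>0.$$

The left side is affine in $\omega$, so one $S$ establishes convergence on one interval only. For a symmetric positive definite matrix, $S=A^{-1}$ covers the whole of $\Omega(A)$. By the corollary, there are matrices arbitrarily near $I$ for which at least $\lfloor(n-2)^2/4\rfloor+1$ different choices of $S$ are needed.

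A gap can already be seen in order three. The matrix

$$A=\begin{bmatrix}1&-1&-1\\2&1&-1\\0&1&1\end{bmatrix}\tag{8.1}$$

satisfies (1.2), since the leading minors of $A+A^T$ are $2,3,4$. Here

$$p=2s^3+(6\tau-2)s^2+(3\tau^2-1)s+(\tau-1)^2(\tau+2).$$

For $\tau>0$, Hurwitz's conditions reduce to $8\tau^3-3\tau^2-1>0$ and $\tau\ne1$. Thus $\Omega(A)=(0,1)\cup(1,\bar\omega)$, where $\bar\omega=1.204\ldots$. The Gauss–Seidel method fails, although every other nearby factor gives convergence.

The theorems concern convergence alone. They give no estimate of its rate, and the intervals of divergence in Theorem 5 may be very short. The exact greatest number of intervals, the best constant in Theorem 4, and the sets possible when (1.2) and (1.3) hold together have not been determined here.

**9. Acknowledgments.** Several of the devices used above are borrowed. Control of stability by a graded diagonal matrix and nested minors goes back to Fisher and Fuller [4], and the weights of Section 3 are in the spirit of Viro's patchworking of real curves. Lemma 3 is due to Kostant and Wallach [9] and Parlett and Strang [12]. It was used by Duintjer Tebbens and Meurant [2] to prescribe the behaviour of Krylov methods.

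&nbsp;

1. C. G. Broyden, "On convergence criteria for the method of successive over-relaxation," *Math. Comp.*, v. 18, 1964, p. 136–141.
2. J. Duintjer Tebbens & G. Meurant, "Any Ritz value behavior is possible for Arnoldi and for GMRES," *SIAM J. Matrix Anal. Appl.*, v. 33, 2012, p. 958–978.
3. H. K. Farahat & W. Ledermann, "Matrices with prescribed characteristic polynomials," *Proc. Edinburgh Math. Soc.*, v. 11, 1959, p. 143–146.
4. M. E. Fisher & A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, v. 54, 1958, p. 417–425.
5. F. R. Gantmacher, *The Theory of Matrices*, v. 2, Chelsea, New York, 1959.
6. E. N. Gryazina, B. T. Polyak & A. A. Tremba, "D-decomposition technique state-of-the-art," *Avtomat. i Telemekh.*, 2008, no. 12, p. 3–40.
7. A. Hadjidimos, X. Li & R. S. Varga, "Application of the Schur–Cohn theorem to the precise convergence domain for a p-cyclic SOR iteration matrix," *Electron. Trans. Numer. Anal.*, v. 60, 2024, p. A1–A14.
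8. D. Hershkowitz & H. Schneider, "On the inertia of intervals of matrices," *SIAM J. Matrix Anal. Appl.*, v. 11, 1990, p. 565–574.
9. B. Kostant & N. Wallach, "Gelfand–Zeitlin theory from the perspective of classical mechanics. I," *Studies in Lie Theory*, Progr. Math., v. 243, Birkhäuser, 2006, p. 319–364.
10. W. Niethammer, "Relaxation bei nichtsymmetrischen Matrizen," *Math. Z.*, v. 85, 1964, p. 319–327.
11. A. M. Ostrowski, "On the linear iteration procedures for symmetric matrices," *Rend. Mat. e Appl.* (5), v. 14, 1954, p. 140–163.
12. B. Parlett & G. Strang, "Matrices with prescribed Ritz values," *Linear Algebra Appl.*, v. 428, 2008, p. 1725–1739.
13. C.-Y. Zhang & M. Benzi, "P-regular splitting iterative methods for non-Hermitian positive definite linear systems," *Electron. Trans. Numer. Anal.*, v. 36, 2009–2010, p. 39–53.
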